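\documentclass[10pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\UB}{\mathcal B}
\newcommand{\Grid}{\mathcal Q}
\newcommand{\meas}{{\rm meas}\,}
\newcommand{\grph}{{\rm grph}\,}
\newcommand{\ball}[2]{{\rm B}(#1, #2)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}

\title[Generic H\"older hemiregularity]
{Generic H\"older hemiregularity of robustly solvable inclusions
with arbitrary closed graph in finite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

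\begin{document}

\begin{abstract}
Let $F:\R^n\rightrightarrows\R^m$ be any multifunction with closed graph.
The inclusion $h(p)\in F(p)$ is called robustly solvable if it stays
solvable, in a fixed compact set, under all uniformly small continuous
changes of $h$. It is proved that, for almost every $h$ in a
finite-dimensional space of polynomials, each open set where the
inclusion is robustly solvable contains a solution at which $F-h$ is
H\"older hemiregular. The space and the H\"older exponent depend only on
$n$ and $m$. For almost every $h$ with respect to a fixed probability
measure on $C^1$, the same holds with a rate which is Lipschitz up to a
power of a logarithm. Examples show that the Lipschitz rate can fail for
every differentiable $h$ and that, for $m\ge 2$, any prescribed rate can
fail for almost every affine $h$. Consequences are drawn for variational
inequalities, implicit multifunctions and exact penalization.
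\end{abstract}

\maketitle


\section{Introduction}    \label{Sect:1}

There are two traditional ways of showing that a generalized equation
remains solvable when its data change. The topological way, through
fixed point theorems or degree, asks for little more than continuity,
but it says nothing on how fast solutions move. The metric way, which
goes back to Lyusternik, Graves and Robinson (see \cite{DonRoc14}), gives
a rate, but it needs a nondegeneracy condition on some derivative-like
object.

One of the weakest properties expressing a rate is hemiregularity, also
called semiregularity \cite{AraMor11,CiFaKr19,Krug09}. It requires that,
when the right-hand side of an inclusion is shifted, a solution can be
found at a controlled distance from a reference solution. Uderzo
\cite{Uder18} showed that a uniform variant of it, combined with problem
calmness under a nonlinear parameterization, leads to exact penalty
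functions for objectives which need not be Lipschitz. He obtained this
property from an implicit multifunction theorem, whose main hypothesis
is a positive lower bound on slopes near the reference point. Later
sufficient conditions, of first order \cite{CiFaKr19} or of higher order
\cite{Roub26}, likewise rest on a form of nondegeneracy.

Such hypotheses are usually justified by the fact that they hold for
almost every perturbation of the problem. For smooth data this is Sard's
theorem, as used in optimization by Spingarn and Rockafellar
\cite{SpiRoc79}. For semialgebraic and tame multifunctions it is a
theorem of Ioffe \cite{Ioff07} (see also \cite{DrIoLe16}). Outside these
classes the justification breaks down, since Sard's theorem fails
already for $C^1$ functions \cite{Whit35}. For merely continuous data
one has generic stability results in the line of Fort \cite{Fort50}, but
they carry no rate. One is thus led to ask whether topological
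solvability alone forces a rate of hemiregularity for a typical
perturbation, when nothing is known about the data except that the graph
is closed.

This paper answers the question for inclusions $h(p)\in F(p)$, where
$F:\R^n\rightrightarrows\R^m$ is an arbitrary multifunction with closed
graph. The answer depends on the class from which the perturbation $h$
is drawn.

\begin{itemize}
\item For Lebesgue almost every polynomial $h$ of a fixed degree, each
open set where the inclusion is robustly solvable contains a solution
$\bar p$ with
$$
  \dist{\bar p}{(F-h)^{-1}(y)}\le\kappa|y|^\alpha\qquad
  \hbox{for all small }y.
$$
The degree and the exponent $\alpha>0$ depend only on $n$ and $m$
(Theorem \ref{thm:poly}).

\item For almost every $h$ with respect to a probability measure on
$C^1$ which does not depend on $F$, the same is true with
$|y|\log^{11}(1/|y|)$ in place of $|y|^\alpha$ (Theorem \ref{thm:C1}). The
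rate $|y|$ can fail at every solution for every differentiable $h$
(Example \ref{ex:noLip}).

\item Affine perturbations do not suffice. For $m\ge 2$ and any
prescribed rate there is an $F$ for which the inclusion is always
robustly solvable, while the rate fails at every solution for almost
every affine $h$ (Theorem \ref{thm:affine}).
\end{itemize}

In the two positive results the estimate is uniform on a compact set of
solutions, near which the inclusion is still robustly solvable. They do
not concern all solutions, and they could not (Example \ref{ex:Cantor}).
The negative result shows that nonlinear parameterizations, such as
those admitted in \cite{Uder18}, achieve something that affine ones
cannot.

Section \ref{Sect:2} presents the definitions, two examples and a
reduction lemma. Section \ref{Sect:3} explains what the property under
study yields for implicit multifunctions and penalization. The main
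theorem, on polynomial perturbations, is proved and compared with earlier
work in Section \ref{Sect:4}. Sections \ref{Sect:5} and \ref{Sect:6} treat
$C^1$ and affine perturbations, respectively.

The spaces $\R^n$ and $\R^m$ carry the maximum norm $|\cdot|$, and
$\ball{p}{r}$ is the closed ball with centre $p$ and radius $r$. The
distance from the empty set is $+\infty$. A cube is closed and has sides
parallel to the axes, and $\lambda Q$ is the cube concentric with $Q$
whose side is $\lambda$ times as long. Lebesgue measure is denoted by
${\rm meas}$. Vectors of $\R^m$ are identified with constant mappings. The
letter $C$ stands for positive constants which may change from line to
line.


\section{Hemiregularity, robust solvability and related notions}
\label{Sect:2}

Let $F:\R^n\rightrightarrows\R^m$ have closed graph, empty values being
allowed, and let $h:\R^n\longrightarrow\R^m$ be continuous. Consider the
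inclusion
$$
   h(p)\in F(p)   \leqno ({\mathcal E}_h)
$$
and put $F_h=F-h$, so that $F_h^{-1}(y)$ is the solution set of
$({\mathcal E}_{h+y})$. A {\it gauge} is a nondecreasing function $\mu$,
defined on some interval $[0,t_0]$, with $\mu(0)=\mu(0^+)=0$.

\begin{definition}      \label{def:hreg}
The mapping $F_h$ is {\it uniformly $\mu$-hemiregular on} a set
$Z\subseteq F_h^{-1}(0)$ if there are $\kappa,r>0$ such that
$$
   \dist{\bar p}{F_h^{-1}(y)}\le\kappa\mu(|y|),\quad
   \forall\bar p\in Z,\ \forall y\in\ball{0}{r}.
$$
If $Z=\{\bar p\}$, it is called {\it $\mu$-hemiregular at} $\bar p$.
\end{definition}

For $\mu(t)=t$ and $Z=\{\bar p\}$ this is ordinary hemiregularity at
$(\bar p,0)$.

\begin{definition}      \label{def:robust}
The inclusion $({\mathcal E}_h)$ is {\it robustly solvable} in an open set
$U\subseteq\R^n$ if there are a compact set $K\subseteq U$ and
$\epsilon>0$ such that $({\mathcal E}_f)$ has a solution in $K$ for every
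continuous $f$ with $|f-h|\le\epsilon$ on $K$. A compact set $Z$ is
{\it essential} if $({\mathcal E}_h)$ is robustly solvable in every open set
containing $Z$. In particular, an essential set is nonempty.
\end{definition}

These are classical notions (see \cite{Fort50,FraKrc15,ONei53}). Robust
solvability in $U$ holds, for instance, if $n=m$, $F$ is a continuous
function, $U$ is bounded and the degree of $F_h$ on $U$ at $0$ is defined
and nonzero. It persists under changes of $h$ which are uniformly small
on $K$. The property to be established is the following.

\begin{definition}      \label{def:stab}
The perturbation $h$ is {\it $\mu$-stabilizing} for $F$ if every open set
in which $({\mathcal E}_h)$ is robustly solvable contains an essential
compact set of solutions on which $F_h$ is uniformly $\mu$-hemiregular.
\end{definition}

Two examples show what cannot be expected.

\begin{example}      \label{ex:Cantor}
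(Solvability alone is not enough) Let $n=m=1$, let $F(0)$ be a nowhere
dense compact set of positive measure, and let $F(p)=\varnothing$ for
$p\ne 0$. Then $({\mathcal E}_h)$ is solvable for a set of polynomials $h$,
of any given degree, having positive measure. Yet the range of $F_h$ has
empty interior, so $F_h$ is not $\mu$-hemiregular for any gauge. Such a
piece can be adjoined to any graph with bounded domain. Hence, even in
the robustly solvable case, no rate holds generically at all solutions.
\end{example}

\begin{example}      \label{ex:noLip}
(The Lipschitz rate is out of reach) There is $F:\R\rightrightarrows\R$
with compact graph such that $({\mathcal E}_h)$ is robustly solvable in
$\R$ whenever $|h(0)|<1$, while $F_h$ is not hemiregular at any solution
at which $h$ is differentiable.

Choose reals $s_k$ so that every real number lies in infinitely many of
the intervals $[s_k-1/k,s_k+1/k]$. Let $\Gamma_0$ be the segment from
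$(0,-1)$ to $(0,1)$ and let $S_0=[-2,2]^2$. Given a polygonal path
$\Gamma_{k-1}$ in the interior of $S_{k-1}$, approximate it there by a
zigzag path $\Gamma_k$ with the same ends, whose sides lie on a finite
family ${\mathcal L}_k$ of lines with slopes $s_k\pm 1/k$. Take
$r_k\in(0,1/k)$ smaller than the vertical distance between any two
distinct parallel lines of ${\mathcal L}_k$. Let $S_k\subseteq S_{k-1}$ be
a compact neighbourhood of $\Gamma_k$, each point of which is within
vertical distance $r_k/k$ of a line of ${\mathcal L}_k$. Define
$\grph F=\bigcap_kS_k$. If $f$ is continuous and $|f(0)|<1$, its graph
meets every $\Gamma_k$, and hence it meets $\grph F$.

Let $h$ be differentiable at a solution $\bar p$, and consider the
infinitely many $k$ with $|h'(\bar p)-s_k|\le 1/k$. Along them there are
positive numbers $e_k\to 0$ with the following property: if
$h(p)+y\in F(p)$ and $|p-\bar p|\le r_k$, then
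$|y+h(\bar p)-\lambda(\bar p)|\le e_kr_k$ for some line
$\lambda\in{\mathcal L}_k$, regarded as an affine function. When $7e_k<1$,
at most one line of each slope can occur for $y\in[0,5e_kr_k]$. Two
intervals of length $2e_kr_k$ do not cover this range. So some $y$ with
$|y|\le 5e_kr_k$ satisfies $\dist{\bar p}{F_h^{-1}(y)}\ge r_k$, and
hemiregularity fails.
\end{example}

The proofs will use a geometric reformulation. Given a closed set
$S\subseteq\R^n\times\R^m$, a continuous mapping $f$ is called {\it free}
on a set $A$ if $(p,f(p))\notin S$ for all $p\in A$. When $A$ is compact,
this property persists under uniformly small changes of $f$. A {\it
barrier} over a compact set $K$ is a closed set $S\subseteq K\times\R^m$
which meets the graph of every continuous $f:\R^n\longrightarrow\R^m$.

\begin{lemma}      \label{lem:red}
Let $\mu$ be a gauge and let $\nu$ be a measure on a space of continuous
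mappings from $\R^n$ to $\R^m$. Suppose that, for every barrier $S$ over a
compact set $K$ and for $\nu$-almost every $h$, there are a compact set
$Z\subseteq K$ and $\kappa,r>0$ such that:
\begin{itemize}
\item[(a)] if $\bar p\in Z$ and $0<|y|\le r$, then $h+y$ is not free on
$\ball{\bar p}{\kappa\mu(|y|)}$;
\item[(b)] for every open $O\supseteq Z$ there are a compact set
$T\supseteq K\setminus O$ and a continuous $f:\R^n\longrightarrow\R^m$
which is free on $T$ and equals $h$ outside $T$.
\end{itemize}
Then, for every $F$ with closed graph, $\nu$-almost every $h$ is
$\mu$-stabilizing.
\end{lemma}

\begin{proof}
Consider the countably many closed sets
\begin{equation}     \label{eq:barrier}
  S=\{(p,y)\in K\times\R^m:\ y\in F(p)\ \hbox{ or }\ |y-h_0(p)|\ge\varrho\},
\end{equation}
where $K$ is a finite union of dyadic cubes, $h_0$ is a polynomial mapping
with rational coefficients and $\varrho>0$ is rational. Almost every $h$
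satisfies the hypothesis for all those which are barriers. Fix such an
$h$, and let $({\mathcal E}_h)$ be robustly solvable in $U$, with $K$ and
$\epsilon$ as in Definition \ref{def:robust}. Enlarge $K$ inside $U$ to a
finite union of dyadic cubes, and choose $\varrho\le\epsilon/2$ and $h_0$
with $\max_K|h-h_0|<\varrho$. Then (\ref{eq:barrier}) is a barrier.
Moreover, for $f$ close enough to $h$ on $K$, the graph of $f$ meets $S$
exactly over the solutions of $({\mathcal E}_f)$ in $K$. Thus (a) gives the
estimate in Definition \ref{def:hreg} for small $y\ne 0$. Letting $y\to 0$
shows that $Z\subseteq F_h^{-1}(0)$.

To see that $Z$ is essential, let $U'\supseteq Z$ be open. Take an open
$O\supseteq Z$ with closure $\overline O\subseteq U'$, take $T$ and $f$ as
in (b), and put $K'=K\cap\overline O$. Let $e$ be continuous with
$|e|\le\epsilon'$ on $K'$. By truncating its components, one may assume
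that $|e|\le\epsilon'$ everywhere. If $\epsilon'$ is small, $f+e$ is free
on $T$. Its graph therefore meets $S$ over a point of
$K\setminus T\subseteq K'$. At that point $f+e=h+e$, so the point solves
$({\mathcal E}_{h+e})$.
\end{proof}


\section{Stabilizing perturbations and exact penalization}
\label{Sect:3}

Let $X$ be a metric space, let $\Psi:X\rightrightarrows\R^m$ have closed
values, and consider the problem
$$
   \min\varphi(x)\quad\hbox{ subject to }\quad x\in R=\Psi^{-1}(0),
   \leqno ({\mathcal P})
$$
where $\varphi:X\longrightarrow\R$ is arbitrary. Given continuous mappings
$g,h:\R^n\longrightarrow\R^m$, parameterize the feasible region by the
implicit multifunction
$$
   {\mathcal R}_h(p)=\{x\in X:\ g(p)-h(p)\in\Psi(x)\}.
$$
Following \cite{Uder18}, $\Psi$ is called {\it uniformly Lipschitz lower
semicontinuous} at $(\bar x,0)$, where $\bar x\in R$, if
$\dist{0}{\Psi(x)}\le l\,\dist{x}{R}$ for some $l>0$ and all $x$ near
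$\bar x$. If ${\mathcal R}_h(\bar p)=R$, problem $({\mathcal P})$ is {\it calm}
at $\bar x$ with respect to ${\mathcal R}_h$ and $\bar p$ when, for some
$\zeta>0$, one has $\varphi(x)\ge\varphi(\bar x)-\zeta|p-\bar p|$ for all
$(p,x)\in\grph{\mathcal R}_h$ near $(\bar p,\bar x)$.

The next statement follows the scheme of \cite{Uder18}, with the slope
condition replaced by robust solvability.

\begin{proposition}      \label{pro:pen}
Let $h$ be $\mu$-stabilizing for $g$, and let the equation $h(p)=g(p)$ be
robustly solvable in $U$. Then there are $\bar p\in U$ and $\kappa>0$ such
that ${\mathcal R}_h(\bar p)=R$ and the following assertions hold whenever
$\Psi$ is uniformly Lipschitz lower semicontinuous at $(\bar x,0)$.
\begin{itemize}
\item[(i)] For all $x$ near $\bar x$,
$$
  \dist{\bar p}{{\mathcal R}_h^{-1}(x)}\le\kappa\mu(\dist{0}{\Psi(x)})
  \le\kappa\mu(l\,\dist{x}{R}).
$$
\item[(ii)] If $({\mathcal P})$ is calm at $\bar x$ with respect to
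${\mathcal R}_h$ and $\bar p$, with constant $\zeta$, then $\bar x$ is an
unconstrained local minimizer of
$\varphi+\kappa\zeta\mu(\dist{0}{\Psi(\cdot)})$.
\end{itemize}
\end{proposition}

\begin{proof}
Take a zero $\bar p\in U$ of $g-h$ at which $g-h$ is $\mu$-hemiregular,
with constant $\kappa$. For $x$ near $\bar x$, let $y$ be an element of
least norm in $\Psi(x)$, so that $|y|\le l\,\dist{x}{R}$ is small. There is
$p$ with $g(p)-h(p)=y$ and $|p-\bar p|\le\kappa\mu(|y|)$. Since
$x\in{\mathcal R}_h(p)$, this proves (i). The calmness inequality at $(p,x)$
proves (ii).
\end{proof}

For $\mu(t)=t$, assertion (i) is the uniform hemiregularity of
${\mathcal R}_h$ at $(\bar p,\bar x)$ in the sense of \cite{Uder18}. Notice
that $\bar p$ is produced by the statement and cannot be prescribed. It
remains to show that stabilizing perturbations exist, and in fact that
they are the rule.


\section{A generic hemiregularity theorem for polynomial perturbations}
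\label{Sect:4}

In this section put
$$
   k=10n^2,\qquad q=20n^3(m+2),\qquad d=2kq=400n^5(m+2).
$$
Let $V$ be the space of polynomial mappings from $\R^n$ to $\R^m$ having
degree less than $d$ in each variable. It has dimension $D=md^n$ and
carries the Euclidean norm $\|\cdot\|$ of the coefficients. Unless stated
otherwise, constants depend only on $n$ and $m$.

Given a closed set $S\subseteq\R^n\times\R^m$, call $h$ {\it removable} on a
cube $Q$ if some continuous $f:Q\longrightarrow\R^m$ is free on $Q$ and
equals $h$ on $\partial Q$. The plan is to show that, if a small
translate $h+y$ is free on $3Q$, then $h$ itself is removable on $Q$, apart
from rare exceptions. The difficulty is that $y$ may depend on $h$ in an
arbitrary way. The only available structure is that removability depends
on $h$ through its values on $\partial Q$ alone. It turns out that
averaging over the position of $Q$ then has a smoothing effect in $h$.

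Let $I_0=[0,1/2]^n$ and $w_t(s)=(s-t)(s-t-1)$. For $z\in I_0$ set
$$
   W_z(p)=\prod_{i=1}^nw_{z_i}(p_i),\qquad
   V_z=\{h\in V:\ W_z\hbox{ divides }h\}.
$$
The elements of $V_z$ vanish on the boundary of $z+[0,1]^n$. Points
$z^j\in I_0$ are called {\it $\sigma$-separated} if
$|z^j_i-z^{j'}_i|\ge\sigma$ for all $i$ and all $j\ne j'$.

\begin{lemma}      \label{lem:alg}
There are $C,\beta\ge 1$ such that the following hold for $0<\sigma\le 1$.
\begin{itemize}
\item[(i)] If $z^0,\dots,z^n$ are $\sigma$-separated, every $h\in V$ is a
sum $h_0+\dots+h_n$ with $h_j\in V_{z^j}$ and
$\|h_j\|\le C\sigma^{-n^2}\|h\|$.
\item[(ii)] If $z,z'\in I_0$ and $W_z^k$ divides $h\in V$, then
$\dist{h}{V_{z'}}\le C|z-z'|^k\|h\|$.
\item[(iii)] If $z^1,\dots,z^q$ are $\sigma$-separated, there are a linear
isomorphism $H:V\longrightarrow\R^D$, with $\|H\|\le C$ and
$\|H^{-1}\|\le C\sigma^{-\beta}$, and coordinate projections
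$\pi_1,\dots,\pi_q$ of $\R^D$, such that each coordinate is retained by at
most $n$ of the $\pi_j$, and $W_{z^j}^k$ divides $h$ whenever $\pi_jHh=0$.
\end{itemize}
\end{lemma}

\begin{proof}
The $m$ components can be treated separately, so let $m=1$.

(i) For the polynomials of degree less than $d$ in $p_i$, use the basis
formed by the $2n+2$ Lagrange polynomials of the nodes $z_i^j$, $z_i^j+1$
$(0\le j\le n)$ and by $p_i^r\prod_jw_{z_i^j}(p_i)$, $0\le r<d-2n-2$. Its
elements have norm at most $C\sigma^{-n}$. The coordinates in this basis
are values at the nodes and coefficients of the quotient by the monic
polynomial $\prod_jw_{z_i^j}$, so they are functionals of norm at most $C$.
Each basis element is divisible by $w_{z^j_i}$ for all $j$ but at most
one. Hence a product of $n$ basis elements, one for each variable, lies
in $V_{z^j}$ for at least one of the $n+1$ indices $j$. Expanding $h$ in
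these products gives the assertion.

(ii) Write $h=W_z^kg$, where $\|g\|\le C\|h\|$. The values of $w_{z_i}^k$ at
$z_i'$ and $z_i'+1$ are at most $C|z-z'|^k$ in modulus. If $\lambda_i$ is
the affine function taking these values, then
$g\prod_i(w_{z_i}^k-\lambda_i)(p_i)$ belongs to $V_{z'}$ and is within
$C|z-z'|^k\|h\|$ of $h$.

(iii) A polynomial of degree less than $d=2kq$ in $p_i$ is determined by
its derivatives of order less than $k$ at the nodes $z_i^j$, $z_i^j+1$
$(1\le j\le q)$. Give these data the label $j$. Let $H$ be the tensor
product of the $n$ resulting Hermite isomorphisms. The bound on $H^{-1}$
follows from Cramer's rule, because a confluent Vandermonde determinant
is a nonzero constant times a product of powers of differences of nodes.
Each coordinate of $H$ has a label $(j_1,\dots,j_n)$, and $\pi_j$ retains
those whose label contains $j$. The kernel of $\pi_jH$ is spanned by
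products of Hermite basis polynomials with labels different from $j$. The
$i$-th factor of such a product is divisible by $w_{z_i^j}^k$.
\end{proof}

The following case of Finner's inequality \cite{Finn92} will be needed.
If $E_1,\dots,E_q$ are events in a finite product of probability spaces,
each $E_j$ is determined by a set of coordinates, and no coordinate
belongs to more than $n$ of these sets, then
\begin{equation}     \label{in:Finner}
  {\mathbb P}(E_1\cap\dots\cap E_q)\le\prod_{j=1}^q{\mathbb P}(E_j)^{1/n}.
\end{equation}
For a function $\psi$ on $V$ write
$\psi_\epsilon=\epsilon^{-D}\psi(\cdot/\epsilon)$. The point of the next
lemma is the exponent $m+1$, which will pay for all translations in
$\R^m$ at once.

\begin{lemma}      \label{lem:smooth}
There is $\gamma=\gamma(n,m)\in(0,1)$ with the following property. Let
$u:I_0\times V\longrightarrow[0,1]$ be a Borel function such that
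$u(z,h+g)=u(z,h)$ for all $g\in V_z$, and let $\Phi(h)$ be the mean of
$u(z,h)$ over $z\in I_0$. Let $\psi\in C_c^\infty(V)$ have integral zero.
Then, for every closed ball $\UB\subseteq V$ of radius $1$ and every
$\epsilon\in(0,1]$,
$$
  \meas\{h\in\UB:\ |\Phi*\psi_\epsilon(h)|>C\epsilon^\gamma\}
  \le C\epsilon^{m+1},
$$
where $C$ depends only on $n$, $m$ and $\psi$.
\end{lemma}

\begin{proof}
By increasing $C$, one may assume that $\epsilon$ is small. The hypothesis
is invariant under translations of $V$, so let $\UB$ be centred at $0$.
Put
$$
   \gamma=\frac{1}{20n^2(q+\beta D)},\qquad\sigma=\epsilon^\gamma .
$$
The function $v_z=u(z,\cdot)*\psi_\epsilon$ is bounded by $C$, has
Lipschitz constant at most $C/\epsilon$, and is invariant under
translations by $V_z$. Divide $I_0$ into congruent cubes $I$ of side
$\tau$, where $\epsilon^{1/(5n^2)}\le\tau\le 2\epsilon^{1/(5n^2)}$, and let
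$G_I$ be the mean of $v_z$ over $z\in I$.

\smallskip
{\it Step 1: the integral of $|G_I|^2$ over any ball of radius $1$ is at
most $C\tau$.} Again it suffices to consider $\UB$. Fix a Schwartz
function $\theta$ on $V$ with $|\theta|\ge 1$ on $\UB$, whose Fourier
transform is supported in $\UB$. Then $\|\theta v_z\|_{L^2}\le C$, and
$\widehat{\theta v_z}(\xi)=0$ unless $\dist{\xi}{V_z^\perp}\le 1$.

The difference $\theta v_z-(\theta u(z,\cdot))*\psi_\epsilon$ has $L^2$ norm
at most $C\epsilon$, because
$\|\theta-\theta(\cdot-g)\|_{L^2}\le C\|g\|$. Moreover
$|\widehat{\psi_\epsilon}(\xi)|\le C\epsilon\|\xi\|$. So the integral of
$|\widehat{\theta v_z}|^2$ over $\|\xi\|\le\epsilon^{-1/2}$ is at most
$C\epsilon\le C\tau$, and the same is true for $\theta G_I$.

Now fix $\xi$ with $\|\xi\|>\epsilon^{-1/2}$, and let
$\Xi=\{z\in I:\ \dist{\xi}{V_z^\perp}\le 1\}$. For $z\in\Xi$ and $g\in V_z$
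one has $|\langle\xi,g\rangle|\le\|g\|$. If $\Xi$ contained $n+1$ points
which are $\tau^2$-separated, Lemma \ref{lem:alg}(i) would give
$\|\xi\|\le C\tau^{-2n^2}\le C\epsilon^{-2/5}$, which is false. A maximal
$\tau^2$-separated subset of $\Xi$ thus has at most $n$ points. Therefore
$\Xi$ is covered by $n^2$ slabs of width $2\tau^2$, which occupy a fraction
at most $2n^2\tau$ of $I$. By the Cauchy--Schwarz inequality,
$$
  |\widehat{\theta G_I}(\xi)|^2\le\frac{2n^2\tau}{\meas I}
  \int_I|\widehat{\theta v_z}(\xi)|^2\,dz .
$$
Integration in $\xi$ and Plancherel's theorem complete this step.

\smallskip
{\it Step 2: separated cubes are nearly independent.} Let
$z^1,\dots,z^q$ be $\sigma$-separated, let $I_j$ be a cube of the partition
containing $z^j$, and set
$$
  E_j=\{h\in\UB:\ |G_{I_j}(h)|\ge 2\tau^{1/4}\}.
$$
Take $H$ and $\pi_j$ from Lemma \ref{lem:alg}(iii), and a cube
$\Omega=[-C,C]^D$ containing $H(\UB)$. The compact set
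$E_j'=\{x\in\Omega:\ \pi_jx\in\pi_jH(E_j)\}$ contains $H(E_j)$. If
$x\in E_j'$, then $H^{-1}x=h+g$, where $h\in E_j$,
$\|g\|\le C\sigma^{-\beta}$ and $W_{z^j}^k$ divides $g$. By Lemma
\ref{lem:alg}(ii), for all $z\in I_j$,
$$
  |v_z(h+g)-v_z(h)|\le C\epsilon^{-1}\tau^k\sigma^{-\beta}
  \le C\epsilon\sigma^{-\beta}\le\tau^{1/4}.
$$
Hence $|G_{I_j}|\ge\tau^{1/4}$ on $H^{-1}(E_j')$, a set which is covered by
$C\sigma^{-\beta D}$ balls of radius $1$. Step 1, Chebyshev's inequality
and the choice of $\gamma$ give
$$
  \meas E_j'\le C\sigma^{-\beta D}\tau^{1/2}\le C\tau^{1/4}.
$$
By (\ref{in:Finner}), applied in $\Omega$, the set $\bigcap_jE_j'$ has
measure at most $C\tau^{q/(4n)}\le C\epsilon^{m+2}$. Consequently
\begin{equation}     \label{in:joint}
   \meas(E_1\cap\dots\cap E_q)\le C\sigma^{-\beta D}\epsilon^{m+2}.
\end{equation}

\smallskip
{\it Step 3: conclusion.} Let
$E=\{h\in\UB:\ |\Phi*\psi_\epsilon(h)|>C_0\sigma\}$. The function
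$\Phi*\psi_\epsilon$ is the mean of the uniformly bounded functions $G_I$,
and $\tau^{1/4}\le 2\sigma$. So, if $C_0$ is large and $h\in E$, the cubes
$I$ with $|G_I(h)|\ge 2\tau^{1/4}$ occupy a fraction at least
$(4nq+1)\sigma$ of $I_0$. The points which are not $\sigma$-separated from
a given one occupy a fraction at most $4n\sigma$. Therefore $q$
independent uniform points of $I_0$ are $\sigma$-separated and all lie in
such cubes with probability at least $\sigma^q$. Fubini's theorem and
(\ref{in:joint}) yield
$\sigma^q\meas E\le C\sigma^{-\beta D}\epsilon^{m+2}$. Since
$\gamma(q+\beta D)\le 1$, the lemma follows.
\end{proof}

\begin{proposition}      \label{pro:remov}
Let $S\subseteq\R^n\times\R^m$ be closed, let $\UB\subseteq V$ be a ball of
radius $1$, and let $0<\eta\le 1$. Consider the pairs
$(z,h)\in I_0\times\UB$ such that $h$ is not removable on $z+[0,1]^n$,
although $h+y$ is free on $[0,2]^n$ for some $|y|\le\eta$. They form a
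Borel set of measure at most $C\eta^\gamma$, with $C=C(n,m)$.
\end{proposition}

\begin{proof}
Removability is an open condition on $(z,h)$: if $f$ serves for $(z,h)$,
then $h'+(f-h)(\cdot-z'+z)$ serves for all nearby $(z',h')$. The existence
of a free translate is an open condition too. Let $u(z,h)=0$ if $h$ is
removable on $z+[0,1]^n$, and $u(z,h)=1$ otherwise. This function
satisfies the hypothesis of Lemma \ref{lem:smooth}. Let $\Phi$ be its mean
over $I_0$.

Fix a probability density $\phi\in C_c^\infty(V)$, and put
$\epsilon_j=2^{-j}$ and $\Phi_j=\Phi*\phi_{\epsilon_j}$. Let
$\epsilon_{J+1}<\eta\le\epsilon_J$. With each $y\in\ball{0}{\eta}$ associate
the sequence given by $y_J=0$ and, for $j>J$, by a point $y_j$ of
$\epsilon_j\Z^m$ nearest to $y$. Then $|y_j|\le 2$ and
$y_{j+1}-y_j=\epsilon_jb$, with $b\in\frac12\Z^m$ and $|b|\le 2$. Thus
\begin{equation}     \label{eq:incr}
  \Phi_{j+1}(h+y_{j+1})-\Phi_j(h+y_j)=\Phi*\psi_{\epsilon_j}(h+y_j),
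\end{equation}
where $\psi=\phi_{1/2}(\cdot+b)-\phi$ belongs to a fixed finite family of
functions with integral zero. There are at most $C\epsilon_j^{-m}$ possible
values of $y_j$. By Lemma \ref{lem:smooth}, outside a subset of $\UB$ of
measure at most
$$
  C\sum_{j\ge J}\epsilon_j^{-m}\epsilon_j^{m+1}\le C\eta,
$$
the quantity (\ref{eq:incr}) is at most $C\epsilon_j^\gamma$ in modulus, for
all $j\ge J$ and all $y\in\ball{0}{\eta}$ simultaneously.

Let $h$ be a Lebesgue point of $\Phi$ outside this subset, and suppose
that $h+y$ is free on $[0,2]^n$ for some $|y|\le\eta$. Then $\Phi$ vanishes
near $h+y$, so $\Phi_j(h+y_j)=0$ for large $j$. Summing (\ref{eq:incr})
gives $\Phi_J(h)\le C\eta^\gamma$. Summing it along the sequence associated
with $0$ gives $|\Phi(h)-\Phi_J(h)|\le C\eta^\gamma$. Hence
$\Phi(h)\le C\eta^\gamma$, and integration in $h$ ends the proof.
\end{proof}

The main result can now be stated.

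\begin{theorem}      \label{thm:poly}
There is $\alpha=\alpha(n,m)>0$ such that, for every
$F:\R^n\rightrightarrows\R^m$ with closed graph, Lebesgue almost every
$h\in V$ is $\mu$-stabilizing for $F$, with $\mu(t)=t^\alpha$.
\end{theorem}

\begin{proof}
For $\delta>0$ and $p_0\in\R^n$, the mapping $h\mapsto h(p_0+\delta\,\cdot)$
is an automorphism of $V$ which is triangular in the monomial basis. Its
determinant is $\delta^N$, with $N=N(n,m)$. Put
$$
   \alpha=\frac{\gamma}{N+n+1}.
$$
Let us check the hypothesis of Lemma \ref{lem:red} for a barrier $S$ over
$K$. It suffices to consider $\|h\|\le M$, for an arbitrary $M$. Constants
may now depend also on $K$ and $M$.

Call a cube $Q$ of side $\delta=2^{-l}$ {\it exceptional} for $h$ if $h$ is
not removable on $Q$, although $h+y$ is free on $3Q$ for some
$|y|\le\delta^{1/\alpha}$. Such a cube meets $K$. Let
$p_0\in\frac\delta2\Z^n$ be within distance $2$ of $K$. For
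$z\in p_0+\delta I_0$ and $Q=z+[0,\delta]^n$ one has
$3Q\supseteq p_0+[0,2\delta]^n$. The above automorphism sends the set
$\|h\|\le M$ into a union of $C$ balls of radius $1$. Apply Proposition
\ref{pro:remov} to the correspondingly rescaled set $S$, and sum over the
at most $C\delta^{-n}$ points $p_0$. This gives
$$
  \meas\{(z,h):\ \|h\|\le M,\ z+[0,\delta]^n\hbox{ is exceptional for }h\}
  \le C\delta^{\gamma/\alpha-N}=C\delta^{n+1}.
$$
For $\omega\in[0,1]^n$, call the cubes $z+[0,2^{-l}]^n$ with
$z\in\omega+2^{-l}\Z^n$ the grid cubes of level $l$. The mean, with respect
to $\omega$, of the number of points of $\omega+\delta\Z^n$ in a Borel set
$A$ equals $\delta^{-n}\meas A$. So the pairs $(\omega,h)$ for which some
grid cube of level $l$ is exceptional form a set of measure at most
$C2^{-l}$. By the Borel--Cantelli lemma and Fubini's theorem, for almost
every $h$ there are $\omega$ and $l_0$ such that no grid cube of level
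$l\ge l_0$ is exceptional. Fix such $h$, $\omega$ and $l_0$.

Call a grid cube of level $l\ge l_0$ {\it persistent} if $h$ is removable
neither on it nor on any of its ancestors of level at least $l_0$.
Persistent cubes meet $K$. Let $Z_l$ be the union of those of level $l$.
These compact sets decrease to a compact set $Z\subseteq K$.

Let $\bar p\in Z$ and $2^{-l-1}<|y|^\alpha\le 2^{-l}$, with $l\ge l_0$. The
point $\bar p$ lies in a persistent cube $Q$ of level $l$. Since $Q$ is not
exceptional, $h+y$ is not free on $3Q\subseteq\ball{\bar p}{4|y|^\alpha}$.
This is condition (a).

Let $O\supseteq Z$ be open, and choose $l$ with $Z_l\subseteq O$. Start from
the grid cubes of level $l_0$ which meet $K$, and keep subdividing those on
which $h$ is not removable until level $l$ is reached. In this way $K$ is
covered by $Z_l$ and by finitely many cubes, with disjoint interiors, on
each of which $h$ is removable. Let $T$ be the union of the latter. On each
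of them replace $h$ by a free mapping with the same boundary values. The
resulting $f$ is continuous, is free on $T\supseteq K\setminus O$, and
equals $h$ outside $T$. This is condition (b).
\end{proof}

Some comments on earlier work are in order. Sard's theorem and its tame
counterpart \cite{Ioff07} give more than Theorem \ref{thm:poly} where they
apply, namely metric regularity at all solutions for almost every constant
$h$. For locally Lipschitz $F:\R^n\longrightarrow\R^n$, hemiregularity for
almost every constant $h$ follows from the area formula and
\cite[Corollary 3.5]{CiFaKr19}. For continuous $F$, however, constant
perturbations give no rate at all. This is shown by the homeomorphisms
$F(p_1,p_2)=(p_1,p_2-w(p_1))$, with $w$ an arbitrary continuous function.
The author knows of no earlier generic rate of hemiregularity which is
valid for all closed graphs.

Several ingredients of the proof have a history elsewhere. That averages
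along a generic perturbation are smoother than the function being averaged
is the principle of regularization by noise for differential equations
\cite{CatGub16,GalGub20}. There the perturbation is an irregular path and
the quantities averaged are point values. Here the perturbation is a
polynomial and the quantity averaged is a topological obstruction. Step 1
of Lemma \ref{lem:smooth} follows the Fourier proof of velocity averaging
lemmas \cite{GLPS88}. The passage to separated tuples is in the spirit of
\cite{BouGut11}, and Proposition \ref{pro:remov} uses Kolmogorov's chaining.
Maximal estimates for averages over polynomial curves in the plane can be
found in \cite{Zahl23}.

\begin{corollary}      \label{cor:VI}
Let $K\subseteq\R^n$ be nonempty, compact and convex, with normal cone
mapping $N_K$. Let $G:K\rightrightarrows\R^n$ be upper semicontinuous, with
nonempty compact convex values. Then, for almost every $h\in V$ (with
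$m=n$), there are $\bar p\in K$ and $\kappa,r>0$ such that, for every
$|y|\le r$, the variational inequality
$$
   y+h(p)\in G(p)+N_K(p)
$$
has a solution $p$ with $|p-\bar p|\le\kappa|y|^{\alpha(n,n)}$.
\end{corollary}

\begin{proof}
The mapping $F=G+N_K$, taken empty outside $K$, has closed graph. Let
$\Pi_K$ be the Euclidean projection onto $K$. For any continuous $f$,
Kakutani's theorem applies to
$(p,v)\mapsto\{\Pi_K(p-v+f(p))\}\times G(p)$ on $K\times{\rm conv}\,G(K)$ and
gives a solution of $({\mathcal E}_f)$. So $({\mathcal E}_h)$ is always robustly
solvable in $\R^n$, and Theorem \ref{thm:poly} applies.
\end{proof}

Similarly, let $g$ be continuous and let $g(p)=0$ be robustly solvable in
$U$. Then Proposition \ref{pro:pen} applies, with $\mu(t)=t^\alpha$, for
almost every sufficiently small $h\in V$.


\section{An almost Lipschitz rate for $C^1$ perturbations}
\label{Sect:5}

The exponent in Theorem \ref{thm:poly} is very small. A nearly optimal rate
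can be reached if the perturbation acts independently on all scales. Put
$$
   \rho_j=(j!)^{-2},\qquad a_j=j^{-3}\rho_j,\qquad t_j=j\log j .
$$
Fix a smooth function $\chi$, supported in $[-1,1]^n$, with
$\sum_{i\in\Z^n}\chi(\cdot-i)=1$, and let $\chi_{j,i}(p)=\chi(p/\rho_j-i)$.
Let $\xi_{j,i}$ be random vectors in $\R^m$, all of whose components are
independent and have density $e^{-|t|}/2$. Define
\begin{equation}     \label{eq:noise}
   h=\sum_{j\ge 1}a_j\sum_{i\in\Z^n}\xi_{j,i}\chi_{j,i}.
\end{equation}
By the Borel--Cantelli lemma, the coefficients $\xi_{j,i}$ which matter on a
given bounded set are almost surely $O(t_j)$. The $j$-th term then has
$C^1$ norm $O(j^{-3}t_j)$ on that set. So the law $\nu$ of $h$ is a Borel
probability measure on $C^1(\R^n,\R^m)$.

Fix a barrier $S$ over $K$. Constants in this section may depend on $n$,
$m$ and $K$. For $N\subseteq\R^n$, let the {\it content} $\ell(N)$ be the
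infimum of the sums of the sides of countable families of cubes covering
$N$. For a compact set $A$ and a continuous $f$ put
$$
  c(A,f)=\inf\bigl\{\ell(\{p\in A:\ \tilde f(p)\ne f(p)\}):\
  \tilde f\hbox{ is continuous and free on }A\bigr\},
$$
with $\inf\varnothing=+\infty$. This is the cost of erasing all solutions in
$A$. It is upper semicontinuous in $f$ for uniform convergence on $A$,
since $\tilde f+f'-f$ is free on $A$ for $f'$ near $f$. In particular it is
measurable.

\begin{lemma}      \label{lem:paste}
Let $Q$ be a cube with centre $p_0$ and side $\delta$. Let $f_1$ be
continuous on $\R^n$, let $f_2$ be continuous and free on $3Q$, and let
$N=\{p\in 3Q:\ f_1(p)\ne f_2(p)\}$. For all $r\in(\delta/2,3\delta/2)$
outside a set of measure at most $\ell(N)$, the mapping equal to $f_2$ on
$\ball{p_0}{r}$ and to $f_1$ elsewhere is continuous. It is free on
$\ball{p_0}{r}\supseteq Q$ and wherever $f_1$ is free.
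\end{lemma}

\begin{proof}
It suffices to avoid the values $|p-p_0|$ with $p\in N$. The function
$|\cdot-p_0|$ sends a cube of side $s$ into an interval of length $s$.
\end{proof}

This operation will be called {\it pasting $f_2$ at radius $r$}. Let
$\Grid_j$ be the family of cubes $\rho_j(i+[0,1]^n)$, $i\in\Z^n$. These
grids are nested. A cube $\Delta\in\Grid_{j-3}$ which meets $K$ is said to
be of {\it generation} $j$. It is called {\it fragile} if $h+y$ is free on
$5\Delta$ for some $|y|\le a_j$.

\begin{lemma}      \label{lem:cost}
Almost surely there is $j_0$ such that $c(3\Delta,h)<\rho_{j-1}$ for every
fragile cube $\Delta$ of generation $j\ge j_0$.
\end{lemma}

\begin{proof}
{\it Step 1: a comparison of local costs.} Let $U$ be a cube with vertices
in $\rho_l\Z^n$, all of whose points are within distance $3$ of $K$. Let
$y'\in a_{l+1}\Z^m$ and $y''\in a_l\Z^m$ satisfy $|y'|\le 2$ and
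$|y''-y'|\le 2a_l$. For $\Lambda\subseteq\Z^n$, and for $Q\in\Grid_l$ with
$Q\subseteq U$, put
$$
  h_\Lambda=h+y'+(y''-y')\sum_{i\in\Lambda}\chi_{l,i},
$$
$$
  X_Q=\min\{1,c(3Q,h+y')/\rho_l\},\qquad
  Y_Q=\max_\Lambda\,\min\{1,c(3Q,h_\Lambda)/\rho_l\}.
$$
Let us show that almost surely, for all large $l$ and all such
$(U,y',y'')$,
\begin{equation}     \label{in:XY}
   \sum_QY_Q\le C\Bigl(\sum_QX_Q+t_l\Bigr).
\end{equation}
Condition on all $\xi_{j,i}$ with $j\ne l$. Then $X_Q$ and $Y_Q$ depend on a
block of $6^n$ vectors $\xi_{l,i}$. Passing from $h+y'$ to $h_\Lambda$ shifts
some of them by a vector of norm at most $2$, which changes their joint
density by a bounded factor. At most $2^{6^n}$ choices of $\Lambda$ matter,
so $\Ex Y_Q\le C\,\Ex X_Q$. Split the cubes into $6^n$ classes, in each of
which the blocks are disjoint. Let $X$ and $Y$ be the sums of the $X_Q$ and
of the $Y_Q$ over one class. They are sums of independent variables with
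values in $[0,1]$, whence
$$
  \Ex e^{Y}\le e^{2\Ex Y},\qquad \Ex e^{-X}\le e^{-\Ex X/2}.
$$
Thus $Y\le 2\Ex Y+t$ and $\Ex X\le 2X+2t$, except with probability at most
$2e^{-t}$. There are at most $e^{Ct_l}$ triples $(U,y',y'')$. Taking for $t$
a large multiple of $t_l$, one obtains (\ref{in:XY}) from the
Borel--Cantelli lemma.

\smallskip
{\it Step 2: from fine to coarse scales.} Let $j_0$ be large, and let
$\Delta$ be fragile of generation $j\ge j_0$, with $h+y$ free on $5\Delta$
and $|y|\le a_j$. Put $y_j=0$, and for $l>j$ choose $y_l\in a_l\Z^m$ with
$|y_l-y|\le a_l$. Put $U_j=3\Delta$, and let $U_{l+1}$ be the closed
$\rho_l$-neighbourhood of $U_l$. Each $U_l$ is a cube contained in $5\Delta$,
with vertices in $\rho_l\Z^n$. It suffices to prove that
\begin{equation}     \label{in:induct}
   c(U_l,h+y_l)\le l^{3/2}\rho_l,\quad\forall l\ge j,
\end{equation}
because $j^{3/2}\rho_j<\rho_{j-1}$. For all sufficiently large $l$ the
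left-hand side is zero.

Assume (\ref{in:induct}) for $l+1$, and use the notation of Step 1 with
$(U,y',y'')=(U_l,y_{l+1},y_l)$. The mapping $h+y_{l+1}$ can be made free on
$U_{l+1}$ by changing it inside cubes whose sides add up to less than
$l^{-1/2}\rho_l$. Each of these meets at most $4^n$ of the cubes
$3Q\subseteq U_{l+1}$. So $X_Q<l^{-1/2}<10^{-n}$ for each $Q$, and
$\sum_QX_Q\le 4^n$. By (\ref{in:XY}), $\sum_QY_Q\le Ct_l$.

Call $Q$ heavy if $Y_Q\ge 10^{-n}$. There are at most $Ct_l$ heavy cubes.
Let $\Lambda$ consist of those $i$ for which $\chi_{l,i}$ vanishes on $3Q$
for every heavy $Q$. Then $h_\Lambda=h+y_l$ outside a set of content at most
$Ct_l\rho_l$. If $Q$ is heavy, then $h_\Lambda=h+y_{l+1}$ on $3Q$, so that
$c(3Q,h_\Lambda)=\rho_lX_Q$. Since $X_Q\le Y_Q$, it follows that for every
$Q$, heavy or not,
$$
  c(3Q,h_\Lambda)<10^{-n}\rho_l\qquad\hbox{and}\qquad
  c(3Q,h_\Lambda)\le\rho_lY_Q .
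$$
Choose $f_Q$ free on $3Q$ and differing there from $h_\Lambda$ on a set
$N_Q$, in such a way that $\ell(N_Q)<10^{-n}\rho_l$ and
$\sum_Q\ell(N_Q)\le Ct_l\rho_l$. Starting from $h_\Lambda$, paste the mappings
$f_Q$ one after the other. At each stage the current mapping differs from
$h_\Lambda$ only in the union of the sets $N_{Q'}$, and at most $7^n$ cubes
$3Q'$ meet $3Q$. So it differs from $f_Q$, in $3Q$, on a set of content less
than $\rho_l$, and Lemma \ref{lem:paste} provides a radius. The final
mapping is free on $U_l$. It differs from $h+y_l$ on a set of content at
most $Ct_l\rho_l$, which does not exceed $l^{3/2}\rho_l$ if $j_0$ is large.
This proves (\ref{in:induct}) by downward induction.
\end{proof}

\begin{theorem}      \label{thm:C1}
Let $\nu$ be the law of (\ref{eq:noise}) on $C^1(\R^n,\R^m)$. For every
$F:\R^n\rightrightarrows\R^m$ with closed graph, $\nu$-almost every $h$ is
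$\mu$-stabilizing for $F$, with $\mu(t)=t\log^{11}(1/t)$ for small $t>0$.
\end{theorem}

\begin{proof}
Let us check the hypothesis of Lemma \ref{lem:red}. Fix $h$ and $j_0$ as in
Lemma \ref{lem:cost}, increasing $j_0$ as needed below, and write
$\delta_j=\rho_{j-3}$. Let $Z_j$ be the union of the cubes of generation $j$
which are not fragile, and put $Z=K\cap\bigcap_{j\ge j_0}Z_j$.

If $\bar p\in Z$ and $a_{j+1}<|y|\le a_j$ with $j\ge j_0$, then $h+y$ is not
free on $\ball{\bar p}{3\delta_j}$. Since $\delta_j\le(j+1)^{11}a_{j+1}$ and
$j+1\le\log(1/|y|)$, condition (a) holds with $\kappa=3$.

Let $O\supseteq Z$ be open. The compact set $K\setminus O$ is covered by
finitely many of the open sets $\R^n\setminus Z_j$, and hence by finitely
many fragile cubes of generations at least $j_0$. Let $\Delta$ be one of
them, with centre $p_\Delta$ and generation $j$. By Lemma \ref{lem:cost}
there is $f_\Delta$, free on $3\Delta$, such that
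$N_\Delta=\{p\in 3\Delta:\ f_\Delta(p)\ne h(p)\}$ is covered by cubes whose
sides add up to less than $\rho_{j-1}$. Enclose the image of each of these
cubes under $|\cdot-p_\Delta|$ in an interval whose length is the side of
the cube. Let $w$ be the sum of the characteristic functions of these
intervals. Call $r$ {\it admissible} for $\Delta$ if
$$
  \int_{r-t}^{r+t}w\le t/j^2,\quad\forall t>0.
$$
By the Hardy--Littlewood maximal inequality, the radii which are not
admissible have measure at most $Cj^2\rho_{j-1}<\delta_j/2$. If $r$ is
admissible, any of the above intervals which meets $[r-t,r+t]$ has length
at most $t$. Otherwise it would contribute at least $t$ to the integral of
$w$ over $[r-2t,r+2t]$. Such intervals are thus contained in $[r-2t,r+2t]$,
and so
\begin{equation}     \label{in:layer}
  \ell(\{p\in N_\Delta:\ r-t\le|p-p_\Delta|\le r+t\})\le 2t/j^2,
  \quad\forall t>0.
\end{equation}

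Start with $f=h$ and $T=\varnothing$, and go through the chosen cubes in
order of nondecreasing generation. If $\Delta\subseteq T$, do nothing.
Otherwise paste $f_\Delta$ at an admissible radius $r_\Delta$, and add
$\ball{p_\Delta}{r_\Delta}$ to $T$. To see that this is possible, let
$\Delta$ have generation $j$ and pick $p_*\in\Delta\setminus T$. The current
$f$ differs from $h$ only in the sets
$N_{\Delta'}\cap\ball{p_{\Delta'}}{r_{\Delta'}}$ coming from earlier
pastings. If $p\in 3\Delta$ belongs to such a set, then
$$
  r_{\Delta'}\ge|p-p_{\Delta'}|\ge|p_*-p_{\Delta'}|-2\delta_j
  >r_{\Delta'}-2\delta_j .
$$
For each generation $j'\le j$, at most $7^n$ cubes $3\Delta'$ meet $3\Delta$.
By (\ref{in:layer}), the set where $f\ne f_\Delta$ in $3\Delta$ has content at
most
$$
  \rho_{j-1}+4\cdot 7^n\delta_j\sum_{j'\ge j_0}(j')^{-2}<\delta_j/2 .
$$
So Lemma \ref{lem:paste} applies at some admissible radius. At the end of
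the process $f$ is free on the compact set $T\supseteq K\setminus O$ and
equals $h$ outside $T$. This is condition (b).
\end{proof}

\begin{remark}
Since $F$ can be replaced by $F-f_0$ for any continuous $f_0$, the theorem
holds for every translate of $\nu$. This is the kind of genericity on
which the notion of prevalence \cite{HuSaYo92} is based. Proposition
\ref{pro:pen} and the proof of Corollary \ref{cor:VI} apply equally with
this measure and this gauge. By Example \ref{ex:noLip}, the logarithmic
factor cannot be removed altogether, whatever measure on $C^1$ is used.
\end{remark}


\section{The failure of affine perturbations}
\label{Sect:6}

For $a,b\in\R^2$ let $L(a,b)=\{(p,b+pa):\ 1\le p\le 2\}\subseteq\R^3$, and
for $E\subseteq\R^4$ let $L(E)$ be the union of the segments $L(a,b)$ with
$(a,b)\in E$. The next lemma produces two disjoint sets, each of which
contains a small translate of almost all these segments. Its core is a
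Nikodym-type construction in the tradition of Besicovitch and Davies
\cite{Davi52}, written with sawtooth functions (compare \cite{Sawy87}).

\begin{lemma}      \label{lem:Nik}
Let $M,\eta,\epsilon>0$. There are compact sets $E_0,E_1\subseteq\R^4$ with
$L(E_0)\cap L(E_1)=\varnothing$ such that, for all $(a,b)\in[-M,M]^4$ outside
a set of measure at most $\epsilon$, there are $b_0,b_1\in\ball{b}{\eta}$ with
$(a,b_0)\in E_0$ and $(a,b_1)\in E_1$.
\end{lemma}

\begin{proof}
Call a compact set $E$ {\it ample} if for each $(a,b)\in[-M,M]^4$ it contains
a pair $(a,b')$ with $|b'-b|<\eta$. For $c\in\R^2$, the compact set
$$
   \Sigma_c(E)=\{a+s(b-c):\ (a,b)\in E,\ 1/2\le s\le 1\}
$$
consists of the slopes $a'$ for which $L(a',c)$ meets $L(E)$. Let us prove
that, given $c$, every open neighbourhood $O$ of an ample set contains an
ample set $E$ with $\meas\Sigma_c(E)$ as small as desired.

For $(a,b)\in[-M,M]^4$ choose $b'\ne c$ with $(a,b')\in O$ and $|b'-b|<\eta$.
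Take linear coordinates on $\R^2$ in which $b'-c=(1,0)$. Choose $r>0$, and a
square $P$ in these coordinates with centre $a$ and side $w\le 1/4$, so that
$P\times\ball{b'}{r}\subseteq O$ and $|b'-b|+2r<\eta$. Finitely many of the
sets $P\times\ball{b}{r}$ cover $[-M,M]^4$. It is thus enough to find, for
each of them, a compact set $E'\subseteq P\times\ball{b'}{r}$ which projects
onto $P$ and has $\meas\Sigma_c(E')$ arbitrarily small. After a translation
of the slopes, $P=[-w,0]^2$.

Let $N\ge 4$ be a large integer and $\lambda=4/N$. With $\{\cdot\}$ denoting
the fractional part, put
$$
   \psi(z)=-\lambda\sum_{i=1}^N2^{-i}\{2^iz\}.
$$
Let $E'$ be the set of pairs $(a,c+(1,v))$ such that $a=(a_1,a_2)\in P$ and
$a_2=z+a_1v$ for some $(z,v)$ in the closure of $\grph\psi$. This set is
compact. Since $|\psi|\le\lambda$, it lies in $P\times\ball{b'}{r}$ for large
$N$, and only values $|z|<1$ occur. For $a_1\le 0$, the function
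$z\mapsto z+a_1\psi(z)$ is piecewise affine and right continuous, runs from
$-\infty$ to $+\infty$, and has only downward jumps. So it is onto, and $E'$
projects onto $P$.

The points of $\Sigma_c(E')$ have the form $(\tau,z+\tau v)$, with
$\tau=a_1+s\in[1/4,1]$. Given $\tau$, choose $i\in\{1,\dots,N\}$ with
$|1-\tau i\lambda|\le\lambda$. On each half-open dyadic interval of length
$2^{-i}$, the first $i$ terms of $\psi$ add up to an affine function of slope
$-i\lambda$, and the sum of the others lies in $[-\lambda 2^{-i},0]$. So
$z+\tau\psi(z)$ oscillates there by at most $2\lambda 2^{-i}$. The section of
$\Sigma_c(E')$ at $\tau$ therefore has length at most $4\lambda$. This proves
the claim.

Now let $\Gamma$ be a finite $\eta$-net of $[-M,M]^2$, and let $\epsilon'>0$.
If $\meas\Sigma_c(E)<\epsilon'$, the same inequality holds for all compact
subsets of some neighbourhood of $E$. Hence, starting from the ample set
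$[-M,M]^4$ and treating the points $c\in\Gamma$ in turn, one obtains an ample
set $E_0$ with $\meas\Sigma_c(E_0)<\epsilon'$ for all $c\in\Gamma$. For small
$\epsilon'$ there is a compact set $A\subseteq[-M,M]^2$, disjoint from every
$\Sigma_c(E_0)$, whose complement in $[-M,M]^2$ has measure at most
$\epsilon/(2M)^2$. The set $E_1=A\times\Gamma$ completes the construction.
\end{proof}

\begin{theorem}      \label{thm:affine}
Let $n\ge 1$ and $m\ge 2$, and let $\mu$ be any gauge. There is
$F:\R^n\rightrightarrows\R^m$, with closed graph and bounded domain, such
that:
\begin{itemize}
\item[(i)] $({\mathcal E}_h)$ is solvable, and hence robustly solvable in
$\R^n$, for every continuous $h$;
\item[(ii)] for almost every affine $h$, the mapping $F_h$ is
$\mu$-hemiregular at no solution of $({\mathcal E}_h)$.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to treat $n=1$ and $m=2$. In general one then takes the value
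$F(p_1)\times\R^{m-2}$ on the first coordinate axis and the empty set
elsewhere.

Let $A_0^0=\{p\le 1\}$ and $A_0^1=\{p\ge 2\}$, as subsets of $\R\times\R^2$.
Given disjoint closed sets $A_{k-1}^0$ and $A_{k-1}^1$, take a continuous
$\theta_k:\R^3\longrightarrow[0,1]$ equal to $0$ on the first and to $1$ on
the second. Choose $\delta_k,\eta_k\in(0,1/k)$ such that
$k\mu(\eta_k)<\delta_k$ and
$$
  |\theta_k(p,b'+pa)-\theta_k(\bar p,b+\bar pa)|\le 1/4
$$
whenever $(a,b)\in[-k,k]^4$, $|b'-b|\le\eta_k$, $p,\bar p\in[1,2]$ and
$|p-\bar p|\le\delta_k$. Take $E_0$ and $E_1$ from Lemma \ref{lem:Nik}, with
$M=k$, $\eta=\eta_k$ and $\epsilon=2^{-k}$. The closed sets
$$
  A_{k-1}^0\cup\bigl(L(E_0)\cap\{\theta_k\le 3/4\}\bigr),\qquad
  A_{k-1}^1\cup\bigl(L(E_1)\cap\{\theta_k\ge 1/4\}\bigr)
$$
are disjoint. Let $A_k^0$ and $A_k^1$ be disjoint closed neighbourhoods of
them. Then $\bigcup_kA_k^0$ and $\bigcup_kA_k^1$ are disjoint open sets.
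Define $\grph F$ as the complement of their union. The graph of a
continuous $h$ is connected and meets both open sets, which proves (i).

By the Borel--Cantelli lemma, almost every $h(p)=b+pa$ admits, for all large
$k$, vectors $b_0$ and $b_1$ as in Lemma \ref{lem:Nik}. Let $\bar p$ be any
solution of $({\mathcal E}_h)$. Put $i=0$ if $\theta_k(\bar p,h(\bar p))\le 1/2$,
and $i=1$ otherwise, and let $y=b_i-b$. Over $[1,2]\cap\ball{\bar p}{\delta_k}$
the graph of $h+y$ lies in $A_k^i$. Hence $|y|\le\eta_k$ and
$$
  \dist{\bar p}{F_h^{-1}(y)}\ge\delta_k>k\mu(|y|).
$$
As $k$ is arbitrarily large, (ii) follows.
\end{proof}

\begin{remark}
The degree $d$, the exponent $\alpha$ and the power of the logarithm have
not been optimized. The results leave open whether quadratic perturbations
suffice in Theorem \ref{thm:poly}, and whether $\alpha$ can be taken close to
$1$. They also leave open whether affine perturbations suffice when $m=1$,
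or when $F$ is a continuous function.
\end{remark}


\begin{thebibliography}{99}

\bibitem{AraMor11} F.J. Arag\'on Artacho and B.S. Mordukhovich, {\it Enhanced
metric regularity and Lipschitzian properties of variational systems},
J. Global Optim. {\bf 50} (2011), 145--167.

\bibitem{BouGut11} J. Bourgain and L. Guth, {\it Bounds on oscillatory
integral operators based on multilinear estimates}, Geom. Funct. Anal.
{\bf 21} (2011), 1239--1295.

\bibitem{CatGub16} R. Catellier and M. Gubinelli, {\it Averaging along
irregular curves and regularisation of ODEs}, Stochastic Process. Appl.
{\bf 126} (2016), 2323--2366.

\bibitem{CiFaKr19} R. Cibulka, M. Fabian and A.Y. Kruger, {\it On
semiregularity of mappings}, J. Math. Anal. Appl. {\bf 473} (2019),
811--836; arXiv:1711.04420.

\bibitem{Davi52} R.O. Davies, {\it On accessibility of plane sets and
differentiation of functions of two real variables}, Proc. Cambridge
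Philos. Soc. {\bf 48} (1952), 215--232.

\bibitem{DonRoc14} A.L. Dontchev and R.T. Rockafellar, {\it Implicit
Functions and Solution Mappings}, 2nd ed., Springer, New York, 2014.

\bibitem{DrIoLe16} D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, {\it Generic
minimizing behavior in semialgebraic optimization}, SIAM J. Optim. {\bf 26}
(2016), 513--534.

\bibitem{Finn92} H. Finner, {\it A generalization of H\"older's inequality
and some probability inequalities}, Ann. Probab. {\bf 20} (1992),
1893--1901.

\bibitem{Fort50} M.K. Fort, Jr., {\it Essential and non essential fixed
points}, Amer. J. Math. {\bf 72} (1950), 315--322.

\bibitem{FraKrc15} P. Franek and M. Kr\v{c}\'al, {\it Robust satisfiability
of systems of equations}, J. ACM {\bf 62} (2015); arXiv:1402.0858.

\bibitem{GalGub20} L. Galeati and M. Gubinelli, {\it Prevalence of
$\rho$-irregularity and related properties}, arXiv:2004.00872.

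\bibitem{GLPS88} F. Golse, P.-L. Lions, B. Perthame and R. Sentis,
{\it Regularity of the moments of the solution of a transport equation},
J. Funct. Anal. {\bf 76} (1988), 110--125.

\bibitem{HuSaYo92} B.R. Hunt, T. Sauer and J.A. Yorke, {\it Prevalence: a
translation-invariant ``almost every'' on infinite-dimensional spaces},
Bull. Amer. Math. Soc. {\bf 27} (1992), 217--238.

\bibitem{Ioff07} A.D. Ioffe, {\it A Sard theorem for tame set-valued
mappings}, J. Math. Anal. Appl. {\bf 335} (2007), 882--901.

\bibitem{Krug09} A.Y. Kruger, {\it About stationarity and regularity in
variational analysis}, Taiwanese J. Math. {\bf 13} (2009), 1737--1785.

\bibitem{ONei53} B. O'Neill, {\it Essential sets and fixed points}, Amer. J.
Math. {\bf 75} (1953), 497--509.

\bibitem{Roub26} T. Roubal, {\it Anisotropic higher-order semiregularity of
degenerate generalized equations}, arXiv:2607.29114.

\bibitem{Sawy87} E. Sawyer, {\it Families of plane curves having translates
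in a set of measure zero}, Mathematika {\bf 34} (1987), 69--76.

\bibitem{SpiRoc79} J.E. Spingarn and R.T. Rockafellar, {\it The generic
nature of optimality conditions in nonlinear programming}, Math. Oper. Res.
{\bf 4} (1979), 425--430.

\bibitem{Uder18} A. Uderzo, {\it An implicit multifunction theorem for the
hemiregularity of mappings with application to constrained optimization},
arXiv preprint, 2017; Pure Appl. Funct. Anal. {\bf 3} (2018), 371--391.

\bibitem{Whit35} H. Whitney, {\it A function not constant on a connected set
of critical points}, Duke Math. J. {\bf 1} (1935), 514--517.

\bibitem{Zahl23} J. Zahl, {\it On maximal functions associated to families
of curves in the plane}, arXiv:2307.05894.

\end{thebibliography}

\end{document}
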